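\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Proj}{\mathtt{Project}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\br}{br}

\title{Node-Stable Spanning Forests and Node-Differentially Private\\
Estimation of Connectivity Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

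\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time reduction from node- to edge-differential privacy for
every statistic that is determined by the connected components of a graph or, if
edges have costs, by its single-linkage hierarchy. On graphs with at most $N$
vertices, the reduction divides the privacy parameter by
$\Delta^*\operatorname{polylog}N$, where $\Delta^*$ is the least maximum degree of
a minimum spanning forest. This is optimal up to the logarithmic factors. Earlier
efficient reductions pay for the maximum degree of the graph, which can be $N-1$
when $\Delta^*=2$. A guarantee in terms of $\Delta^*$ was known for a single
number, the count of the components.

The reduction rests on a stability theorem. For every $\Delta$, we assign to each
graph a random forest inside it. The forest is a minimum spanning forest whenever
$\Delta^*\le\Delta$, and adding or removing any vertex of any graph changes only
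$\Delta\operatorname{polylog}N$ of its edges in expectation. We obtain the forest
from equilibrium prices on the vertices. The main step is to replace the degree
of a vertex with a nearby quantity that is almost conserved when one tree edge is
exchanged for another.
\end{abstract}

\section{Introduction}

Many analyses of a network begin by splitting it into connected components. In
record linkage, the components of a graph of likely matches are the entities that
later queries are about~\cite{CSS18}. In a contact network, their sizes describe
the possible outbreaks. When edges carry dissimilarities, the components at all
thresholds form the single-linkage clustering of the data~\cite{GR69}.

Such networks are often sensitive. Differential privacy~\cite{DMNS16} can be
required of a graph algorithm at two levels. \emph{Edge-privacy}~\cite{NRS07}
hides one relationship. \emph{Node-privacy}~\cite{BBDS13,KNRS13,CZ13} hides one
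person together with all of their relationships. For connected components, the
two requirements are very far apart: a new edge merges at most two components,
while a new node can merge all of them.

Kalemaj, Raskhodnikova, Smith, and Tsourakakis~\cite{KRST23} showed that the
\emph{number} of components can nevertheless be released $\eps$-node-privately
with error about $\Delta^*/\eps$, where $\Delta^*$ is the least maximum degree of
a spanning forest. This parameter is small for many dense graphs. It is $2$ for a
clique and at most $6$ for a geometric graph in the plane. Their algorithm
perturbs the optimal value of a linear program, so it says nothing about how large
the components are, what they contain, or how they merge as a threshold grows.

We show that $\Delta^*$ bounds the cost of node-privacy for all such questions.
Any edge-private algorithm for a connectivity statistic can be made node-private,
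in polynomial time and as a black box, at the cost of a factor
$\Delta^*\operatorname{polylog}N$ in the privacy parameter.

\subsubsection*{Background on projections}
General reductions from node- to edge-privacy use a \emph{projection}: a map that
replaces the input with a low-degree subgraph and takes node-neighboring graphs to
nearby subgraphs~\cite{BBDS13,KNRS13,JSW24,ASSSU26}. Known projections leave a
graph of small maximum degree unchanged. On other graphs they discard edges
without regard to connectivity, or they abstain.

A projection that depends only on $\Delta^*$ has a harder task. It has to discard
almost all edges of a dense graph and keep it connected, so it has to solve a
degree-bounded spanning tree problem. This problem has many solutions, and the
choices made on different graphs must agree with each other. They must do so even
on graphs with no low-degree spanning forest, because privacy is required for all
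inputs.

\subsubsection*{Our projection}
We give each vertex a price. A high price delays the edges of the vertex in
Kruskal's algorithm and eventually removes them. Prices are set so that the busy
vertices are the expensive ones. The difficulty is that price changes can cascade.
Raising the price of $v$ exchanges a tree edge $uv$ for some edge $u'v'$. This
removes one unit of degree from $v$, but it also changes the degrees of three
other vertices, whose prices then have to respond.

We replace degree with a quantity that we call \emph{load}. It agrees with degree
up to logarithmic terms. Up to a small error, an exchange that removes one unit of
load from $v$ changes the loads of all other vertices by at most one unit in
total. Disturbances therefore move through the graph without multiplying. We
deduce that the equilibrium prices are unique, efficiently computable, and stable
in the $\ell_1$ norm.

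\subsection{Our Results}

A graph $G$ is simple and undirected, its vertices have labels from an ordered
set, and its edges have real costs. In an unweighted graph, all costs are equal.
All graphs have at most $N$ vertices, for a public bound $N\ge2$. Polynomial time
means polynomial in $N$, and $\tO$ hides powers of $\log N$. We abbreviate
``minimum spanning forest'' as MSF. Let $\Delta^*=\Delta^*(G)$ be the least
integer $\Delta\ge1$ such that $G$ has an MSF of maximum degree at most $\Delta$.
For unweighted graphs, this is the parameter of~\cite{KRST23}.

\begin{definition}[Node- and edge-privacy]
Deleting a vertex with its edges produces a \emph{node-neighbor} of a graph.
Deleting one edge or one isolated vertex produces an \emph{edge-neighbor}. An
algorithm is \emph{$\eps$-node-private} (\emph{$\eps$-edge-private}) if the
probabilities of each output event on any two node-neighbors (edge-neighbors) are
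within a factor of $e^\eps$.
\end{definition}

\begin{definition}[Connectivity statistic]
Let $G_{\le t}$ consist of all vertices of $G$ and the edges of cost at most $t$.
A function $f$ is a \emph{connectivity statistic} if $f(G)$ is determined by the
partitions of $V(G)$ into the components of $G_{\le t}$, for $t\in\R$.
\end{definition}

Such a statistic has the same value on $G$ and on every MSF of $G$. Our main
result is that an edge-private algorithm can be run on an MSF under node-privacy.

\begin{theorem}[Node-to-edge reduction]\label{thm:main}
There is a function $\kappa(\Delta)=O(\Delta\log^4N+\log^9N)$ with the following
property. Let $\eps\in(0,1]$, and let $\cB(\cdot,\eps_0)$ be $\eps_0$-edge-private
on forests for every $\eps_0>0$. There are two algorithms, both
$\eps$-node-private on all graphs, that compute in polynomial time a number
$\eps_0$ and a forest $F\subseteq G$ with vertex set $V(G)$, and return
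$\cB(F,\eps_0)$.
\begin{enumerate}
\item The first takes a parameter $\Delta$ and uses $\eps_0=\eps/\kappa(\Delta)$.
If $\Delta^*\le\Delta$, then $F$ is an MSF of $G$ with probability at least
$1-N^{-2}$.
\item The second takes no parameter. For every $G$, with probability at least
$1-N^{-2}$, we have $\eps_0\ge\eps/(2\kappa(2\Delta^*))$, and $F$ differs from
some MSF of $G$ in $O(\Delta^*\log^3N/\eps)$ edges.
\end{enumerate}
\end{theorem}

The second item and the triangle inequality give an instance-based error bound.

\begin{corollary}\label{cor:error}
Let $f$ be a connectivity statistic with values in a metric space that changes by
$O(1)$ between edge-neighboring forests. Suppose that on every forest,
$\cB(\cdot,\eps_0)$ estimates $f$ to within $\alpha(\eps_0)$ with probability
$1-\beta$, where $\alpha$ is nonincreasing. Then an $\eps$-node-private algorithm
estimates $f(G)$ to within
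\[
\alpha\big(\eps/\tO(\Delta^*)\big)+\tO(\Delta^*/\eps)
\]
with probability $1-\beta-N^{-2}$, using polynomial time and one call to $\cB$.
\end{corollary}

The factor $\Delta^*$ is necessary even for counting components, where the
edge-private error is $O(1/\eps)$. For $\Delta\ge2$, take $\lceil1/\eps\rceil$
disjoint stars with $\Delta$ leaves each, and the same graph without the centers.
Both graphs have $\Delta^*\le\Delta$. By group privacy, every $\eps$-node-private
algorithm errs by $\Omega(\Delta/\eps)$ on one of them with constant probability.

\subsubsection{Our node-stable forests}
The main technical result does not involve privacy.

\begin{theorem}[Node-stable minimum spanning forests]\label{thm:stable}
There is a randomized polynomial-time algorithm that, given $G$ and $\Delta$,
outputs a forest $F\subseteq G$ with the following properties.
\begin{enumerate}
\item Every vertex has expected degree $O(\Delta\log N+\log^6N)$ in $F$.
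\item If $\Delta^*(G)\le\Delta$, then $F$ is an MSF of $G$ with probability at
least $1-e^{-2N}$.
\item The outputs $F,F'$ on any two node-neighbors can be coupled so that
\[
\E\,|E(F)\sd E(F')|=O(\Delta\log^3N+\log^8N).
\]
\end{enumerate}
\end{theorem}

The algorithm approximates an ideal distribution, for which Item~2 holds with
probability $1$. The edge marginals of that distribution form a point of the
degree-bounded forest polytope. It is shown in~\cite{KRST23} that the optimal
\emph{value} over this polytope is a Lipschitz function of the graph. Our theorem
shows that, with logarithmic slack, a \emph{solution} can be selected in a
Lipschitz way. Averaging over the ideal distribution gives Lipschitz extensions
whose quality does not depend on the dimension of the output.

\begin{corollary}[Vector-valued Lipschitz extensions]\label{cor:ext}
Let $f$ be a connectivity statistic with values in any normed space that changes
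by at most $1$ between edge-neighboring forests. For every $\Delta$, there is a
function $f_\Delta$ that equals $f$ on all graphs with $\Delta^*\le\Delta$ and
changes by $O(\Delta\log^3N+\log^8N)$ between any two node-neighbors.
\end{corollary}

\subsubsection{Down-sensitivity and small cuts}
For unweighted graphs, \cite{KRST23} relate $\Delta^*$ to induced stars, where a
$\Delta$-star is a star with $\Delta$ leaves. They show that the graphs without
induced $\Delta$-stars are exactly those on which the size of a spanning forest has
down-sensitivity less than $\Delta$, and that all of them satisfy
$\Delta^*\le\Delta$. On these graphs, our reduction can preserve all small cuts.
Call a spanning subgraph $C\subseteq G$ a \emph{$k$-certificate} if $C-Y$ and
$G-Y$ have the same components for every set $Y$ of fewer than $k$ vertices and
edges.

\begin{theorem}[Reduction preserving small cuts]\label{thm:cuts}
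Let $\eps\in(0,1]$ and $k,\Delta\in[N]$, and let $\cB(\cdot,\eps_0)$ be
$\eps_0$-edge-private on unweighted graphs. There is an $\eps$-node-private
algorithm that computes a subgraph $C\subseteq G$ in polynomial time and returns
$\cB(C,\eps/\tO(k^2\Delta))$. If $G$ has no induced $\Delta$-star, then $C$ is a
$k$-certificate of $G$ with probability $1-o(1)$.
\end{theorem}

\subsubsection{Performance on specific statistics and graph families}
We give three applications. In the first two, the error bound holds for all counts
simultaneously with probability $1-o(1)$.

\emph{Histograms of components.} Classify vertex sets into polynomially many
categories by any fixed, efficiently computable rule, such as their size. One edge
changes the histogram of the categories of the components by at most $3$ in
$\ell_1$. Corollary~\ref{cor:error} with the Laplace mechanism releases the whole
histogram with error $\tO(\Delta^*/\eps)$ per entry.

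\emph{Single-linkage profiles.} In a forest $F$, the number of components of
$F_{\le t}$ is $|V(F)|$ minus a prefix sum of the histogram of edge costs. With the
tree mechanism for prefix sums~\cite{DNPR10,CSS11}, we release the number of
components of $G_{\le t}$ for polynomially many public thresholds $t$, each with
error $\tO(\Delta^*/\eps)$.

\emph{Analysis after record linkage.} Merge each component into one record by any
fixed rule. One edge causes at most three insertions and deletions of merged
records. So any differentially private algorithm for tables, such as a learning
algorithm, can serve as $\cB$. By Theorem~\ref{thm:main}, running it with parameter
$\eps/\tO(\Delta)$ protects the original records, and it sees the correctly merged
table with high probability whenever $\Delta^*\le\Delta$.

Finally, consider a geometric graph on distinct points in the plane, either
unweighted or with Euclidean costs. It has $\Delta^*\le6$ at every density. For
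these graphs, node-privacy costs only a polylogarithmic factor more than
edge-privacy for every connectivity statistic.

\subsection{Prior Work on Private and Stable Graph Algorithms}

Efficient Lipschitz extensions for node-privacy are known for subgraph
counts~\cite{KNRS13,CZ13}, degree distributions~\cite{RS16,DLL16}, sums of edge
attributes~\cite{ASSSU26}, and the number of components~\cite{KRST23}. For the last
of these, the bound of~\cite{KRST23} has smaller logarithmic factors than ours.

General reductions were given in~\cite{BBDS13,KNRS13,JSW24,N2E25}. Most recently,
Aden-Ali, Sealfon, Smith, Steinke, and Ullman~\cite{ASSSU26} gave a node-stable
projection onto bounded-degree graphs that runs in nearly linear time. These
reductions apply to arbitrary statistics, but they are guaranteed to preserve the
input only when their degree parameter is at least its maximum degree. To our
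knowledge, Theorem~\ref{thm:main} is the first efficient reduction whose overhead
is bounded in terms of $\Delta^*$.

If running time is ignored, a private algorithm on any set of inputs extends to
all inputs with twice the privacy parameter~\cite{BCSZ18}. That work asks when the
extension can be made efficient. Black-box evaluators for arbitrary
functions~\cite{KL23,LRSS25,AAS26} examine the subgraphs obtained by deleting up to
$k$ vertices, with $k$ at least of order $1/\eps$, and so make $N^{\Theta(k)}$
queries.

Low-degree spanning trees and MSFs can be found by local search~\cite{FR94,Fis93},
by vertex prices~\cite{KR02}, and by iterative rounding~\cite{SL15}. These
algorithms come with no stability guarantee. Stable algorithms for spanning forests
without degree constraints have been studied under edge deletions and changes of
weights~\cite{VY21,KY23}.

We use several earlier ideas. Our bound on the prices is a level-set argument in
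the style of~\cite{FR94,Fis93,KR02}. That a disturbance can move without growing
underlies the stability results of~\cite{RS16,DLL16} for degree lists and
of~\cite{KY25} for vertex cover. The definition of load uses iterated Steiner
trees, in which the high-degree vertices of one level are the terminals of the
next, as in the hierarchy of Duan and Pettie~\cite{DP20}. The new ingredient is
Lemma~\ref{lem:load}, which obtains a conservation law for spanning trees from such
a hierarchy.

\section{Preliminaries}

We write $t_+=\max(t,0)$, $\one$ for the all-ones vector, and $\one_v$ for a unit
vector. We identify a forest with its edge set when the vertex set is clear. As is
usual for algorithms with Laplace noise, we assume exact real arithmetic. We use
the Laplace mechanism and adaptive composition~\cite{DMNS16}, and the fact that
$\Pr[|\mathrm{Lap}(\nu)|>\nu t]=e^{-t}$.

An \emph{ordered multigraph} is a multigraph with a total order on its edges.
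Kruskal's algorithm accepts an edge if its endpoints are not connected by earlier
edges or, equivalently, by earlier accepted edges. Deleting a rejected edge does
not change the output. If an accepted edge is deleted, its tree splits in two, and
the first remaining edge between the two pieces, if there is one, takes its place.

The MSFs of $G=(V,E)$ are the bases of a matroid. It is the direct sum, over costs
$t$, of the graphic matroid of the edges of cost $t$ after all cheaper edges of $G$
are contracted. Let $\rk$ be its rank function. Every forest in $G$ has at most
$\rk(E)$ edges. The rank of a set of copies of edges is the rank of the underlying
set of edges.

\begin{lemma}[Rank in the MSF matroid]\label{lem:rank}
\leavevmode
\begin{enumerate}
\item For every $A\subseteq V$, we have $\rk(E(G-A))\ge\rk(E)-\Delta^*|A|$.
\item Run Kruskal's algorithm on copies of edges of $G$, listed by nondecreasing
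cost. Let $Q$ be a set of listed copies that contains, with each copy, all earlier
copies of the same cost. Then the accepted copies in $Q$ have rank $\rk(Q)$.
\item A forest $F\subseteq G$ with $\rk(F)\ge\rk(E)-k$ differs from some MSF in at
most $2k$ edges.
\end{enumerate}
\end{lemma}
\begin{proof}
For Item~1, delete $A$ from an MSF of degree at most $\Delta^*$. For Item~2, the
endpoints of a rejected copy in $Q$ are connected by cheaper edges and accepted
copies in $Q$ of the same cost, so it lies in the span of the latter. For Item~3,
extend a maximal independent subset of $F$ to a basis, and use $|F|\le\rk(E)$.
\end{proof}

The next lemma is a standard form of matroid sampling; see~\cite{Kar98}.

\begin{lemma}[Independent sampling]\label{lem:sample}
Let $x$ be an average of indicator vectors of edge sets of rank at least
$r\in\{0,\dots,N\}$. Put each edge $e$ in $Q$ independently with probability
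$1-\exp(-sx_e)$. Then $\Pr[\rk(Q)<r]\le Ne^{-s}$.
\end{lemma}
\begin{proof}
Let each edge $e$ arrive after an exponential time of rate $x_e$, and let $Q_t$ be
the set of edges that have arrived by time $t$. Put $k_t=(r-\rk(Q_t))_+$. Every set
of rank at least $r$ has at least $k_t$ edges outside the span of $Q_t$, so $k_t$
drops by one at rate at least $k_t$. Hence $\E k_s\le re^{-s}$, and $Q_s$ is
distributed as $Q$.
\end{proof}

Our algorithms estimate some quantities by sampling. The following lemma shows
that rare estimation failures are compatible with pure privacy.

\begin{lemma}[Rare failures]\label{lem:rare}
Let $P>0$, $\zeta\ge0$, and $\xi\in[0,1]$. Suppose a random variable $\hat P$
satisfies $|\ln(\hat P/P)|\le2N\xi$ always, and $|\ln(\hat P/P)|\le\zeta$ with
probability at least $1-e^{-2N}$. Then $|\ln(\E\hat P/P)|\le\zeta+\xi$.
\end{lemma}
\begin{proof}
By convexity, $e^{2N\xi}-1\le\xi e^{2N}$. Thus
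$\E\hat P/P\le e^\zeta\big(1+e^{-2N}(e^{2N\xi}-1)\big)\le e^{\zeta+\xi}$. By
Jensen's inequality, $\ln(\E\hat P/P)\ge-\zeta-2N\xi e^{-2N}\ge-\zeta-\xi$.
\end{proof}

\section{A Node-Stable Minimum Spanning Forest}\label{sec:forest}

In this section, we prove Theorem~\ref{thm:stable} and derive the reduction from
it. Fix $G=(V,E)$ and an integer $\Delta$ with $1\le\Delta\le2N$. (Larger values of
$\Delta$ can be replaced with $N$.) We use the parameters
\begin{gather*}
h=\lceil\log_2N\rceil+3,\qquad W=3h,\qquad R=(h+1)W,\\
\theta=400hR,\qquad D=6h\Delta+32\theta hR,\qquad \lambda=D/R.
\end{gather*}
Thus $R=O(\log^2N)$ and $D=O(\Delta\log N+\log^6N)$. Roughly, $R$ is the range of
the prices and $D$ is the degree we allow. We also put $\eta=2Nhe^{-W}$ and
$\gamma=e^{-2N-W}$. Since $e^{-W}\le2^{-4h}$, we have $4Nh\eta\le1$.

We start with the properties of load. Let $H$ be an ordered multigraph on $V$. Form
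$H^+$ by adding a vertex $\rho$ and an \emph{auxiliary edge} $\rho v$ for each
$v\in V$. The auxiliary edges come last, in the order of the labels. Let $T(H)$ be
the spanning tree that Kruskal's algorithm finds in $H^+$. Without its auxiliary
edges, it is the forest that the algorithm finds in $H$. For $g\in\R^V$, define
\[
\mu_v(g)=g_v+\sum_{u\ne v}|g_u|.
\]
The inequality $\mu_v(g)\le0$ says that coordinate $v$ decreases by at least the
total change in all other coordinates. The function $\mu_v$ is convex and
positively homogeneous, and $\mu_v(g)\le\|g\|_1$.

\begin{lemma}[Conservation of load]\label{lem:load}
Every ordered multigraph $H$ on $V$ can be assigned a load vector
$L(H)\in\R_{\ge0}^V$ so that the following hold for all $v\in V$, where
$d=\deg_{T(H)}(v)$.
\begin{enumerate}
\item $d-2\theta h\le L_v(H)\le h(d-1)$. In particular, $\|L(H)\|_1\le2hN$.
\item Deleting an edge outside $T(H)$ changes no load. Deleting an isolated vertex
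changes the load of no other vertex.
\item For all weights $w_a\in[0,1]$ on the edges $a$ of $H$ incident to $v$,
\[
\mu_v\Big(\sum_{a\ni v}w_a\big(L(H-a)-L(H)\big)\Big)\le8\theta h+\frac{25hd}{\theta}.
\]
\item $L(H)$ is the mean of a random vector in $[0,hN]^V$ that can be sampled in
polynomial time.
\end{enumerate}
\end{lemma}

We prove Lemma~\ref{lem:load} in Section~\ref{sec:load}. If load were replaced with
degree, the left side of Item~3 could be about $2d$.

\subsection{Equilibrium Prices}

Let $\sigma(t)=1/\cosh(t_+)$. This function is positive and continuously
differentiable, equals $1$ for $t\le0$, and satisfies $\sigma(t)\le2e^{-t}$ and
$-(\ln\sigma)'\in[0,1]$.

\begin{definition}[The forest at prices $y$]\label{def:forest}
Make $h$ copies $(e,1),\dots,(e,h)$ of each edge $e$ of $G$, and call $j$ the
\emph{layer} of $(e,j)$. Order the copies by cost, then by layer, and then by the
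labels of their endpoints. For $y\in\R^V$, let $H_y$ contain each copy $a=(uv,j)$
independently with probability
\[
q_a(y)=\sigma(y_u-jW)\,\sigma(y_v-jW).
\]
Let $F_y\subseteq G$ be the forest that Kruskal's algorithm finds in $H_y$. Define
\[
d_v(y)=\E\deg_{T(H_y)}(v),\qquad \ell(y)=\E L(H_y),\qquad
\Gamma(y)=D\one+\lambda y-\ell(y).
\]
The vector $y$ is \emph{safe} if $\Gamma(y)$ lies in
$\Omega=\{b\in\R^V:b_v>-D\text{ for all }v\}$. It is an \emph{equilibrium} if
$\Gamma(y)=0$.
\end{definition}

At an equilibrium, the price of a vertex is proportional to the amount by which its
expected load exceeds $D$. We couple the multigraphs $H_y$, over all prices and all
subgraphs of $G$, by drawing one uniform number in $[0,1]$ for each copy $a$ and
comparing it with $q_a(y)$.

Let $A_j(y)=\{v:y_v>jW\}$. We record two facts for $j\in[h]$. First, there are at
most $Nh$ copies at a vertex, so
\begin{equation}\label{eq:shut}
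\text{if $y_v\ge(j+1)W$, then $H_y$ has at most $\eta$ copies at $v$ in layers
$1,\dots,j$ in expectation.}
\end{equation}
Second, layer $j$ of $H_y$ contains every edge of $G-A_j(y)$. By Items~1 and~2 of
Lemma~\ref{lem:rank},
\begin{equation}\label{eq:rank}
\text{the accepted copies in layers $1,\dots,j$ have rank at least }
\rk(E)-\Delta^*|A_j(y)|.
\end{equation}
In particular, $F_y$ is always an MSF of $G$ if all prices are at most $hW$.

The map $\ell$ is a polynomial in the probabilities $q_a(y)$, so $\Gamma$ is
continuously differentiable. Let $J(y)$ be its Jacobian, with
$J_{uv}=\partial\Gamma_u/\partial y_v$.

\begin{lemma}[Diagonal dominance]\label{lem:dominance}
If $y$ is safe, then for all $v\in V$ we have $d_v(y)\le4D$ and
\begin{equation}\label{eq:dom}
J_{vv}(y)-\sum_{u\ne v}|J_{uv}(y)|\ge\lambda/2.
\end{equation}
\end{lemma}
\begin{proof}
If $y_v\ge R$, then \eqref{eq:shut} with $j=h$ gives $d_v(y)\le1+\eta$. Otherwise,
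safety gives $\ell_v(y)<2D+\lambda R=3D$, and Item~1 of Lemma~\ref{lem:load} gives
$d_v(y)\le3D+2\theta h\le4D$.

Since $\ell$ is affine in each $q_a$, we have
$q_a\,\partial\ell/\partial q_a=\E[L(H_y)-L(H_y-a)]$, where $H_y-a=H_y$ if $a$ is
absent. For a copy $a$ at $v$, let $w_a=-\partial\ln q_a/\partial y_v\in[0,1]$. Then
\begin{equation}\label{eq:derivative}
\frac{\partial\ell}{\partial y_v}
=\E\sum_{a\in H_y,\ a\ni v}w_a\big(L(H_y-a)-L(H_y)\big).
\end{equation}
By the convexity of $\mu_v$ and Item~3 of Lemma~\ref{lem:load},
\[
\mu_v\Big(\frac{\partial\ell}{\partial y_v}\Big)
\le8\theta h+\frac{100hD}{\theta}\le\frac\lambda4+\frac\lambda4 .
\]
The left side of \eqref{eq:dom} equals $\lambda-\mu_v(\partial\ell/\partial y_v)$.
\end{proof}

The set of safe vectors need not be convex, so we cannot simply integrate
\eqref{eq:dom} along a segment of prices. We integrate along segments in $\Omega$
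instead.

\begin{lemma}[Inverting $\Gamma$]\label{lem:inverse}
The map $\Gamma$ is a bijection from the safe vectors to $\Omega$. For all safe $y$
and $y'$,
\[
\|y-y'\|_1\le\frac2\lambda\|\Gamma(y)-\Gamma(y')\|_1
\qquad\text{and}\qquad
\E|F_y\sd F_{y'}|\le16R\,\|\Gamma(y)-\Gamma(y')\|_1.
\]
\end{lemma}
\begin{proof}
Every matrix $J$ that satisfies \eqref{eq:dom} for all $v$ has
$\|Jz\|_1\ge(\lambda/2)\|z\|_1$ for all $z$. So $\Gamma$ is a local diffeomorphism
on the open set $\Gamma^{-1}(\Omega)$. Since $\ell$ is bounded, compact subsets of
$\Omega$ have compact preimages. These two properties imply that the number of
preimages of $b\in\Omega$ is finite and locally constant. It is therefore the same
for all $b\in\Omega$.

We count the preimages of $2D\one$. They are the fixed points of
$y\mapsto R\one+\ell(y)/\lambda$. This map is continuous and has bounded image, so
it has a fixed point by Brouwer's theorem. All its fixed points lie in the convex
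set $[R,\infty)^V$. On this set, $\ell_v\le h\eta$ by \eqref{eq:shut} and Item~1 of
Lemma~\ref{lem:load}, so all of its points are safe. The average of $J$ over a
segment in this set satisfies \eqref{eq:dom}, and hence $\Gamma$ is injective
there. Thus every point of $\Omega$ has exactly one preimage.

Let $y,y'$ be safe. The preimage of the segment from $\Gamma(y)$ to $\Gamma(y')$ is
a continuously differentiable path of safe vectors from $y$ to $y'$. Its $\ell_1$
length is at most $(2/\lambda)\|\Gamma(y)-\Gamma(y')\|_1$, which gives the first
inequality.

For the second inequality, consider a small step from a safe vector $p$ to $p+z$.
The constants in the $O(\cdot)$ terms below depend only on $N$. A copy $a$ with
endpoints $u,v$ belongs to exactly one of $H_p$ and $H_{p+z}$ with probability at
most $q_a(p)(|z_u|+|z_v|)+O(\|z\|_1^2)$. This happens for two or more copies with
probability $O(\|z\|_1^2)$. If it happens only for $a$, then the forests differ in
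at most two edges, and they differ only if $a$ is accepted when it is present. The
event that $a$ is accepted in $H_p\cup\{a\}$ depends only on the other copies and
has probability $\Pr[a\in T(H_p)]/q_a(p)$. Summing over $a$,
\[
\E|F_p\sd F_{p+z}|\le2\sum_v d_v(p)|z_v|+O(\|z\|_1^2)\le8D\|z\|_1+O(\|z\|_1^2).
\]
Subdividing the path more and more finely, we find that $\E|F_y\sd F_{y'}|$ is at
most $8D$ times its length. Finally, $8D\cdot2/\lambda=16R$.
\end{proof}

In particular, $G$ has a unique equilibrium $y^*=y^*(G)$. We call
$F^*(G)=F_{y^*}$ the \emph{ideal forest}.

\begin{lemma}[Properties of the equilibrium]\label{lem:equilibrium}
\leavevmode
\begin{enumerate}
\item For all $v$, we have $y^*_v<R$ and $d_v(y^*)\le4D$.
\item If $\Delta^*\le\Delta$, then $y_v^*\le(h-1)W$ for all $v$, and $F^*(G)$ is
always an MSF of $G$.
\item Let $v\in V$, and extend $y^*(G-v)$ to $V$ by giving $v$ the price $-R$. Then
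\[
\|y^*(G)-y^*(G-v)\|_1\le9R\qquad\text{and}\qquad \E|F^*(G)\sd F^*(G-v)|\le65DR.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
At the equilibrium, $\ell_v=D+\lambda y_v^*$. If $y^*_v\ge R$, this contradicts the
bound $\ell_v\le h\eta$. The rest of Item~1 follows from Lemma~\ref{lem:dominance}.

We prove Item~2. Write $A_j=A_j(y^*)$, and let $1\le j\le h-2$. Every
$v\in A_{j+1}$ has $d_v(y^*)\ge\ell_v/h\ge D/h\ge6\Delta$. The auxiliary edge at $v$
contributes at most $1$ to this expected degree, and by \eqref{eq:shut} so do layers
$1,\dots,j$. Hence, in expectation, $v$ is incident to at least $4\Delta$ accepted
copies in layers above $j$. At most $\rk(E)$ copies are accepted in total, so by
\eqref{eq:rank}, at most $\Delta|A_j|$ of them lie in layers above $j$. Each has two
endpoints, and therefore
\[
4\Delta|A_{j+1}|\le2\Delta|A_j|.
\]
It follows that $|A_{h-1}|\le N/2^{h-2}<1$. Now apply \eqref{eq:rank} with $j=h$.

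To prove Item~3, we first price $v$ out of the graph and then delete its edges. Let
$G'$ be $G$ without the edges at $v$, and use primes for objects defined from $G'$.
By Items~1 and~2 of Lemma~\ref{lem:load}, the extended vector $y^*(G-v)$ is the
equilibrium of $G'$.

Let $y=\Gamma^{-1}(2D\one_v)$. Then $\lambda y_v=D+\ell_v(y)$, so $y_v\ge R$. By
\eqref{eq:shut}, we have $H_y=H'_y$ except with probability $\eta$. Hence
\[
\|\Gamma'(y)-\Gamma(y)\|_1\le4hN\eta\le1
\qquad\text{and}\qquad
\E|F_y\sd F'_y|\le2N\eta\le1.
\]
So $y$ is also safe for $G'$, and $\|\Gamma'(y)\|_1\le2D+1$. Apply
Lemma~\ref{lem:inverse} in $G$ to the pair $y^*(G),y$, and in $G'$ to the pair
$y,y^*(G')$. The two equilibria are at distance at most $2(4D+1)/\lambda\le9R$. The
two ideal forests differ in at most $16R(4D+1)+1\le65DR$ edges in expectation.
\end{proof}

Diagonal dominance also lets us find the equilibrium by following a path. We prove
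the next lemma in Appendix~\ref{app:compute}.

\begin{lemma}[Computing the prices]\label{lem:compute}
A randomized polynomial-time algorithm outputs a vector $\hat y$ such that
$\|\Gamma(\hat y)\|_1\le1$ with probability at least $1-\gamma/2$.
\end{lemma}

When the algorithm succeeds, $\hat y$ is safe. Lemma~\ref{lem:inverse} then gives
\begin{equation}\label{eq:approx}
\|\hat y-y^*\|_1\le1\qquad\text{and}\qquad\E|F_{\hat y}\sd F^*(G)|\le16R.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:stable} and Corollary~\ref{cor:ext}]
The algorithm computes $\hat y$ and then samples $F_{\hat y}$ with fresh randomness.
Suppose the computation succeeds. Item~1 follows from Lemma~\ref{lem:dominance}. If
$\Delta^*\le\Delta$, then all entries of $\hat y$ are at most $(h-1)W+1\le hW$,
which gives Item~2. By \eqref{eq:approx} and Lemma~\ref{lem:equilibrium}, the
outputs on node-neighbors differ in at most $65DR+32R$ edges in expectation, which
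gives Item~3. Failures add $O(N\gamma)=O(1)$ to each expectation.

For the corollary, let $f_\Delta(G)=\E f(F^*(G))$, where $F^*(G)$ has vertex set
$V(G)$. By Lemma~\ref{lem:equilibrium}, it equals $f(G)$ if $\Delta^*\le\Delta$, and
it changes by at most $65DR+1$ between node-neighbors.
\end{proof}

\subsection{From Stable Forests to the Reduction}

A bound on the expected number of changed edges does not imply privacy, because
rare large changes could reveal a vertex. To obtain a multiplicative guarantee, we
estimate the edge marginals of the forest and then sample edges independently.

\begin{algorithm}[H]
\caption{$\Proj$}\label{alg:project}
\begin{algorithmic}[1]
\Require Graph $G$, degree parameter $\Delta$.
\State Compute $\hat y$ by Lemma~\ref{lem:compute}.
\State Let $\hat x$ be the average of the indicator vectors of
$\lceil N^4\ln(4N^2/\gamma)\rceil$ independent samples of $F_{\hat y}$.
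\State Put each edge $e$ in $Q$ independently with probability $1-\exp(-W\hat x_e)$.
\State Order $Q$ by cost and then by labels. Return its Kruskal forest $F(Q)$.
\end{algorithmic}
\end{algorithm}

Let $x(G)$ be the vector of edge marginals of $F^*(G)$. By Hoeffding's inequality
and \eqref{eq:approx}, with probability at least $1-\gamma$,
\begin{equation}\label{eq:good}
\|\hat y-y^*\|_1\le1\qquad\text{and}\qquad\|\hat x-x(G)\|_1\le16R+1\le DR.
\end{equation}
Moreover, by \eqref{eq:rank}, Lemma~\ref{lem:sample}, and Lemma~\ref{lem:rank}, for
every value of $\hat y$, with probability at least $1-Ne^{-W}$,
\begin{equation}\label{eq:utility}
\Proj(G,\Delta)\text{ differs from some MSF of $G$ in at most }
2\Delta^*|A_h(\hat y)|\text{ edges.}
\end{equation}
Define $\kappa=\kappa(\Delta)=202\,WDR$.

\begin{lemma}[Multiplicative stability]\label{lem:mult}
Let $\eps_0\le1/4$. Let $\phi$ be a nonnegative function of the edge set of a forest
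in $G$ that changes by a factor of at most $e^{\eps_0}$ when one edge is added or
removed. For every $v\in V$, the expectations $\E\phi(\Proj(G,\Delta))$ and
$\E\phi(\Proj(G-v,\Delta))$ are within a factor of $e^{(\kappa-1)\eps_0}$.
\end{lemma}
\begin{proof}
Any two values of $\phi$ are within a factor of $e^{2N\eps_0}$, so we may assume
that $\phi>0$. For $x\in[0,1]^E$, let $P(x)$ be the expectation of $\phi(F(Q))$ when
Step~3 is run with $x$ in place of $\hat x$. Adding one edge to $Q$ changes $F(Q)$
in at most two edges. So the derivative of $\ln P$ with respect to the inclusion
probability of any edge has absolute value at most $e^{2\eps_0}-1\le3\eps_0$. Each
inclusion probability is a $W$-Lipschitz function of $x_e$, and hence
\[
|\ln P(x)-\ln P(x')|\le3W\eps_0\|x-x'\|_1.
\]
By Lemma~\ref{lem:equilibrium}, $\|x(G)-x(G-v)\|_1\le65DR$, where missing
coordinates are zero. By \eqref{eq:good} and Lemma~\ref{lem:rare}, the logarithm of
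$\E\phi(\Proj(G,\Delta))=\E P(\hat x)$ is within $(3WDR+1)\eps_0$ of $\ln P(x(G))$.
The same holds for $G-v$. The three differences add up to at most
$(201\,WDR+2)\eps_0\le(\kappa-1)\eps_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first algorithm sets $\eps_0=\eps/\kappa$ and returns
$\cB(\Proj(G,\Delta),\eps_0)$. Fix an output event, and let $\phi(F)$ be its
probability when $\cB$ is run on the forest $(V,F)$. Lemma~\ref{lem:mult} applies to
$\phi$. On input $G-v$, the forest passed to $\cB$ also lacks the isolated vertex
$v$, which costs one more factor of $e^{\eps_0}$. So the algorithm is
$\eps$-node-private.

If $\Delta^*\le\Delta$ and \eqref{eq:good} holds, then $A_h(\hat y)=\emptyset$ by
Lemma~\ref{lem:equilibrium}. By \eqref{eq:utility}, the forest is an MSF except with
probability $\gamma+Ne^{-W}\le N^{-3}$.

The second algorithm selects $\Delta$ privately and then runs the first. The
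selection uses the stability of the prices, and we give it in
Appendix~\ref{app:select}.
\end{proof}

\begin{remark}
If $\cB$ is only $(\eps_0,\delta_0)$-edge-private, then
$\phi+\delta_0/(e^{\eps_0}-1)$ satisfies the hypothesis of Lemma~\ref{lem:mult}. The
same proof shows that the first algorithm is $(\eps,2\kappa\delta_0)$-node-private.
\end{remark}

\section{Conservation of Load in Spanning Trees}\label{sec:load}

In this section, we define load and prove Lemma~\ref{lem:load}. We first describe
the idea.

Only vertices of high degree need to carry load. Call them heavy. If no tree edge
joined two heavy vertices, an exchange at a heavy vertex would pass at most one unit
of degree to another heavy vertex, as we want. We can arrange this by identifying
all heavy vertices before running Kruskal's algorithm, since edges between them then
become loops. This loses some edges of the tree, and a vertex may be incident to
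many of the lost edges. We recover them at the next level, which considers only the
subtree connecting the heavy vertices and identifies only the vertices that are
heavy in that subtree. After logarithmically many levels, no vertex is heavy.

An exchange may also change which vertices are heavy. With a random threshold of
order $\theta$, this has probability $O(1/\theta)$. When it happens, the loads change
by only $O(1)$, even though the vertex in question has about $\theta$ tree edges. The
reason is that identifying one more vertex has the same effect as adding a single
edge.

We now give the definitions. For $Z\subseteq V$, let $T(H,Z)$ be the set of edges
that Kruskal's algorithm accepts in $H^+$ when the vertices of $Z\cup\{\rho\}$ are
identified. As a subgraph of $H^+$, it is a spanning forest in which each tree
contains exactly one vertex of $Z\cup\{\rho\}$, called its \emph{root}. Identifying
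vertices can only cause more edges to be rejected, so
$T(H,Z)\subseteq T(H,\emptyset)=T(H)$.

For a set $U\subseteq V$ of \emph{terminals}, let $S(H,U,Z)$ be the union of the
paths in $T(H,Z)$ from the terminals to their roots. One exchange can reroute a long
path in this forest, but it changes few branch points. To measure this, define
$\br(S)\in\R^V$ by $\br_v(S)=(\deg_S(v)-2)_+$.

\begin{claim}\label{clm:exchange}
Let $a$ be an edge of $H$, and let $S=S(H,U,Z)$ and $S'=S(H-a,U,Z)$.
\begin{enumerate}
\item[(a)] If $a\notin S$, then $S'=S$.
\item[(b)] $\|\br(S')-\br(S)\|_1\le4$, and $\br_u(S')\le\br_u(S)+1$ for all $u\in V$.
\item[(c)] Suppose $a\in S$ is incident to $v\in Z$. Then the restriction of
$\deg_{S'}-\deg_S$ to $Z$ equals $-\one_v$ or $\one_u-\one_v$ for some $u\in Z$.
\item[(d)] Adding a vertex to $U$ changes $\br(S)$ by at most $1$ in $\ell_1$. Adding
a vertex to $Z$ changes it by at most $5$.
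\end{enumerate}
\end{claim}
\begin{proof}
If $a\notin T(H,Z)$, then deleting $a$ changes nothing. Otherwise, removing $a$ from
$T(H,Z)$ detaches a subtree $B$ that contains no root. Then
$T(H-a,Z)=T(H,Z)-a+a'$, where $a'$ has exactly one endpoint in $B$. A replacement
$a'$ exists because of the auxiliary edges. The edge $a$ belongs to $S$ exactly when
$B$ contains a terminal. If $B$ contains none, then no path from a terminal to its
root changes. This proves (a).

Suppose $B$ contains a terminal. Let $S_0$ be the union of the smallest subtree of
$B$ containing $U\cap B$ and the paths from the terminals outside $B$ to their
roots. It is the same before and after the exchange. Then $S$ is the edge-disjoint
union of $S_0$ and one path $\pi$ through $a$. This path starts at a vertex of $S_0$
in $B$ and ends outside $B$, at the first vertex that is a root or belongs to $S_0$.
Its interior vertices are not roots, lie outside $S_0$, and have degree $2$ in $S$.
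Likewise, $S'$ is the union of $S_0$ and such a path $\pi'$ through $a'$.

Thus each of $\br(S)-\br(S_0)$ and $\br(S')-\br(S_0)$ is a $0/1$ vector with at most
two nonzero entries, at the ends of the path. This proves (b). In case (c), the only
root on $\pi$ is its end $v$, and the only vertex of $\pi'$ that can be a root is its
end outside $B$. This proves (c).

We prove (d). A new terminal adds at most one path, all of whose vertices except the
last are new to $S$ and get degree at most $2$. For a new root $z$, insert an extra
edge $\rho z$ at the beginning of the order of $H^+$. The proof of (b) applies to the
deletion of this edge, so its insertion changes $\br(S)$ by at most $4$. Kruskal's
algorithm accepts the extra edge and then proceeds as if $z$ were in $Z$. So the
resulting union of paths is $S(H,U,Z\cup\{z\})$, possibly with the extra edge added.
Removing that edge changes $\br$ by at most $1$.
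\end{proof}

\begin{definition}[Load]
Draw $\tau_1,\dots,\tau_h$ independently and uniformly from
$\{\theta+1,\dots,2\theta\}$. Let $X_0=V$, and for $i\in[h]$ let
\[
S_i=S(H,X_{i-1},\emptyset),\qquad
X_i=\{v\in V:\deg_{S_i}(v)\ge\tau_i\},\qquad
K_i=S(H,X_{i-1},X_i).
\]
For a forest $K$, define $\psi(K)\in\R^V$ by $\psi_v(K)=(\deg_K(v)-2\theta)_+$. The
load vector of $H$ is
\[
L(H)=\E_\tau\sum_{i=1}^h\psi(K_i).
\]
\end{definition}

\begin{claim}\label{clm:cover}
For all thresholds, $K_i\subseteq S_i$ for each $i$, and
$K_1\cup\dots\cup K_h=T(H)$.
\end{claim}
\begin{proof}
Assume $X_{i-1}\ne\emptyset$, since otherwise $S_i$, $X_i$, and $K_i$ are all empty.
Then $S_i$ is a subtree of $T(H)$ that contains $X_{i-1}\cup X_i\cup\{\rho\}$. Each of
the paths that form $K_i$ is a path in $T(H)$ between two of these vertices, so
$K_i\subseteq S_i$.

The tree $S_i$ has at most $|X_{i-1}|+1$ leaves. It also has at least $2|X_i|+2$
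leaves, because the vertices of $X_i$ have degree at least $4$. Hence
$|X_i|\le|X_{i-1}|/2$, and $X_h=\emptyset$.

Now take an edge of $T(H)$, and let $B$ be the set of vertices that it separates from
$\rho$. The set $B$ meets $X_0$ and does not meet $X_h$. Choose $i$ such that $B$ meets
$X_{i-1}$ and does not meet $X_i$. The path in $K_i$ from a vertex of $B\cap X_{i-1}$
to its root lies in $T(H)$ and leaves $B$. So it uses the given edge.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:load}]
By Claim~\ref{clm:cover}, $\sum_i\deg_{K_i}(v)\ge d$ and $\deg_{K_i}(v)\le d$. Since
$d\ge1$, this gives Item~1. An edge outside $T(H)$ is in no forest $T(H,Z)$, so its
deletion changes none of them. An isolated vertex is adjacent only to $\rho$ in $H^+$
and is in no $X_i$ with $i\ge1$. This gives Item~2. Item~4 holds by definition.

It remains to prove Item~3. By Item~2, we need to consider only the edges $a$ at $v$
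that belong to $T(H)$, of which there are at most $d$.

We first bound the effect of changes to the sets $X_i$. Fix $a$, and let
$S_i',X_i',K_i'$ be defined from $H-a$ with the same thresholds. Let
$\delta_i=\E|X_i\sd X_i'|$, so that $\delta_0=0$. Condition on
$\tau_1,\dots,\tau_{i-1}$, which determine $S_i$ and $S_i'$. Since $\tau_i>2$, a vertex
$u$ lies in $X_i\sd X'_i$ for at most $|\br_u(S_i)-\br_u(S'_i)|$ of the $\theta$ values
of $\tau_i$. By parts (b) and (d) of Claim~\ref{clm:exchange},
\[
\delta_i\le\frac{\E\|\br(S_i)-\br(S_i')\|_1}{\theta}\le\frac{4+\delta_{i-1}}{\theta}.
\]
By induction, $\delta_i\le4/(\theta-1)$.

Let $K_i^a=S(H-a,X_{i-1},X_i)$. This forest is computed in $H-a$, but with the
terminals and roots that come from $H$. Since
$\psi_u=(\br_u-2\theta+2)_+$, part (d) of Claim~\ref{clm:exchange} gives
\[
\E\|\psi(K_i')-\psi(K_i^a)\|_1\le\delta_{i-1}+5\delta_i
\le\frac{24}{\theta-1}\le\frac{25}\theta .
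\]
Writing $g_{a,i}=\psi(K^a_i)-\psi(K_i)$, we obtain
\[
\Big\|L(H-a)-L(H)-\E\sum_{i=1}^h g_{a,i}\Big\|_1\le\frac{25h}\theta .
\]
These errors contribute at most $25hd/\theta$ to the left side of Item~3. Since
$\mu_v$ is convex and positively homogeneous, it now suffices to show that, for every
$i$ and all thresholds,
\begin{equation}\label{eq:level}
\sum_{a\ni v}w_a\,\mu_v(g_{a,i})\le8\theta.
\end{equation}
By part (a) of Claim~\ref{clm:exchange}, only edges $a\in K_i$ contribute to this sum.

First, suppose $\deg_{K_i}(v)\le2\theta$. Then at most $2\theta$ edges contribute, and
each has $\mu_v(g_{a,i})\le\|g_{a,i}\|_1\le4$ by part (b). So \eqref{eq:level} holds.

Now suppose $\deg_{K_i}(v)>2\theta$. Since $K_i\subseteq S_i$, every vertex
$u\in V\setminus X_i$ has $\deg_{K_i}(u)\le\tau_i-1\le2\theta-1$. In particular,
$v\in X_i$. Let $a\in K_i$ be an edge of $H$ at $v$. By part (b), every
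$u\in V\setminus X_i$ has degree at most $2\theta$ in $K_i^a$. So $g_{a,i}$ vanishes
outside $X_i$. By part (c), one of two things happens on $X_i$. Either no degree
changes, or the degree of $v$ drops by one and the only other possible change is that
one degree rises by one. In the first case, $g_{a,i}=0$. In the second case, coordinate
$v$ of $g_{a,i}$ equals $-1$, and the other coordinates have total absolute value at
most $1$. In both cases, $\mu_v(g_{a,i})\le0$, and \eqref{eq:level} follows.
\end{proof}

\section{Small Cuts in Graphs with No Large Induced Stars}

In this section, we prove Theorem~\ref{thm:cuts}. We combine our projection with the
vertex sampling method of Dinitz and Krauthgamer~\cite{DK11}. Sampling is possible
because the absence of induced stars is inherited by induced subgraphs.

\begin{lemma}[\cite{KRST23}]\label{lem:stars}
If an unweighted graph does not contain a $\Delta$-star as an induced subgraph, then it
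satisfies $\Delta^*\le\Delta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cuts}]
Let $m=\lceil e(k+1)(k+3)\ln N\rceil$. For each $i\in[m]$, color the vertices
independently and uniformly with $k+1$ colors, and let $G_i$ be the spanning subgraph of
monochromatic edges. Let $C$ be the union of independent runs of $\Proj(G_i,\Delta)$.
Return $\cB(C,\eps_0)$ with $\eps_0=\eps/(m\kappa)$.

To prove privacy, fix the colorings and an output event. Replace $G_i$ with $G_i-v$ for
one index $i$ at a time, keeping the vertex set of $C$ equal to $V$. When the other
forests are fixed, the probability of the event is a function of the $i$th forest that
satisfies the hypothesis of Lemma~\ref{lem:mult}. So each replacement costs a factor of
at most $e^{(\kappa-1)\eps_0}$. Removing the isolated vertex $v$ at the end costs
$e^{\eps_0}$. The product is at most $e^\eps$.

Suppose $G$ has no induced $\Delta$-star. Each $G_i$ is a disjoint union of induced
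subgraphs of $G$, so it has none either. By Lemma~\ref{lem:stars} and the proof of
Theorem~\ref{thm:main}, every $\Proj(G_i,\Delta)$ is a spanning forest of $G_i$, except
with probability $mN^{-3}=o(1)$.

Consider an edge $uv$ of $G$ and a set $Y$ of fewer than $k$ other vertices. One coloring
gives $u$ and $v$ a common color that does not appear on $Y$ with probability at least
$1/(e(k+1))$. There are at most $N^{k+2}$ pairs $(uv,Y)$. So, except with probability
$1/N$, every pair has such a coloring, and then $u$ and $v$ are connected in $C-Y$.

Finally, let $Y$ be a set of fewer than $k$ vertices and edges, and let $uv$ be an edge
of $G-Y$. Replacing each edge of $Y$ with an endpoint outside $\{u,v\}$ shows that $u$
and $v$ are connected in $C-Y$. Thus $C$ is a $k$-certificate.
\end{proof}

\section{Conclusion}

We showed that a low-degree minimum spanning forest can be selected in a way that is
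stable under the insertion and deletion of vertices. As a result, node-privacy costs at
most a factor of $\tO(\Delta^*)$ more than edge-privacy for connectivity statistics,
whatever the density of the graph and the dimension of the output. Our logarithmic
factors and running time are large, and we have not tried to optimize them. It remains
open whether the expected number of changed edges can be reduced to $O(\Delta)$, and
whether a node-stable forest can be found in nearly linear time.

\appendix

\section{Computing the Equilibrium Prices}\label{app:compute}

\begin{proof}[Proof of Lemma~\ref{lem:compute}]
Let $M=\lambda+4hN^2$ and $\zeta=\lambda/(4M)$. In \eqref{eq:derivative}, at most $N$
terms of the sum are nonzero, and each has norm at most $4hN$. So the operator norm of
$J(y)$ on $\ell_1$ is at most $M$ for every $y$.

The algorithm maintains prices $y$ and a target $b$ on the segment from $2D\one$ to $0$,
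with the invariant
\[
\|\Gamma(y)-b\|_1\le1.
\]
It starts with $y=R\one$ and $b=2D\one$. The invariant holds initially, because
$\|\ell(R\one)\|_1\le Nh\eta\le1$.

In each step, the algorithm computes an estimate $\hat r$ of $r=\Gamma(y)-b$ with
$\|\hat r-r\|_1\le\zeta$. It replaces $y$ with $y'=y-\hat r/M$. It then moves $b$ toward
$0$ by $\ell_1$ distance $\min(\zeta,\|b\|_1)$.

We check the invariant. Along the segment from $y$ to $y'$, the value of $\Gamma$ moves
by at most $\|\hat r\|_1\le2$. It therefore stays within distance $3$ of the nonnegative
vector $b$, and every point of the segment is safe. So the average $\bar J$ of the
Jacobian over the segment satisfies \eqref{eq:dom}. Its diagonal entries are at most $M$,
and hence $I-\bar J/M$ has operator norm at most $1-\lambda/(2M)=1-2\zeta$ on $\ell_1$.
Before $b$ is moved,
\[
\|\Gamma(y')-b\|_1=\big\|(I-\bar J/M)\,r+\bar J\,(r-\hat r)/M\big\|_1\le1-2\zeta+\zeta .
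\]
Moving $b$ adds at most $\zeta$, so the invariant is preserved.

After at most $2DN/\zeta=8NMR$ steps, rounded up, we have $b=0$, and the algorithm outputs
$y$. By Item~4 of Lemma~\ref{lem:load} and Hoeffding's inequality, a number of samples
polynomial in $N$ and $\ln(1/\gamma)$ per step makes all estimates accurate with
probability at least $1-\gamma/2$.
\end{proof}

\section{Selecting the Degree Parameter}\label{app:select}

In this section, we describe the second algorithm of Theorem~\ref{thm:main}. The
candidates for $\Delta$ are $1,2,4,\dots,2^{\lceil\log_2N\rceil}$. There are at most $h$ of
them, and the parameters $h,W,R$ do not depend on $\Delta$. For a candidate $\Delta$ with
equilibrium $y^*$, define the score
\[
\Phi_\Delta(G)=\sum_{v\in V}\big(y^*_v-(h-1)W\big)_+ .
\]
By Lemma~\ref{lem:equilibrium}, the score lies in $[0,RN]$, vanishes if
$\Delta\ge\Delta^*$, and changes by at most $9R$ between node-neighbors. Let
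$\hat\Phi_\Delta$ be the same sum computed from $\hat y$ and clipped to $[0,RN]$. By
\eqref{eq:approx}, it is within $1$ of $\Phi_\Delta(G)$ except with probability $\gamma$.

Let $\nu=24hR/\eps$. The algorithm computes $\hat\Phi_\Delta+\mathrm{Lap}(\nu)$ for every
candidate, with independent randomness. Let $\hat\Delta$ be the smallest candidate whose
noisy score is at most $\nu W+1$, or the largest candidate if there is none. The algorithm
then runs the first algorithm of Theorem~\ref{thm:main} with parameters $\hat\Delta$ and
$\eps/2$, using fresh randomness.

\paragraph{Privacy.}
Apply Lemma~\ref{lem:rare} to the density of one noisy score at a fixed point, with
$\zeta=1/\nu$ and $\xi=R/\nu$. The logarithm of this density is within $(R+1)/\nu$ of the
logarithm of the density of $\Phi_\Delta(G)+\mathrm{Lap}(\nu)$. So each noisy score is
node-private with parameter
\[
\frac{9R+2(R+1)}{\nu}\le\frac{12R}\nu=\frac\eps{2h}.
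\]
By composition, the whole algorithm is $\eps$-node-private.

\paragraph{Accuracy.}
Suppose that every $\hat\Phi_\Delta$ is within $1$ of $\Phi_\Delta(G)$, that every Laplace
variable has absolute value at most $\nu W$, and that \eqref{eq:good} and
\eqref{eq:utility} hold in the final run. All of this happens except with probability
$h\gamma+he^{-W}+\gamma+Ne^{-W}\le N^{-2}$.

The smallest candidate that is at least $\Delta^*$ has score $0$ and passes the test. Hence
$\hat\Delta\le2\Delta^*$, which gives the bound on $\eps_0$. Since $\hat\Delta$ passes the
test, $\Phi_{\hat\Delta}(G)\le2\nu W+2$. For the prices $\hat y$ of the final run,
\[
W|A_h(\hat y)|\le\sum_{v\in V}\big(\hat y_v-(h-1)W\big)_+\le2\nu W+3\le3\nu W.
\]
By \eqref{eq:utility}, the forest passed to $\cB$ differs from an MSF of $G$ in at most
$6\nu\Delta^*=O(\Delta^*\log^3N/\eps)$ edges. This completes the proof of
Theorem~\ref{thm:main}.\qed

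\end{document}
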